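# SHARP ACCURACY BOUNDS FOR STRONGLY CONVEX MINIMIZATION WITH UNOBSERVED COMPUTATIONAL ERRORS IN A HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a subgradient mapping of an $\alpha$-strongly convex function on a Hilbert space, with $f(u_*)=0$ and $\|f(x)\|\le M+\kappa\alpha\|x-u_*\|$, where $\kappa\ge40$. We consider unconstrained methods that choose their steps from the observed values of $f$, while each step suffers an unobserved error of norm at most $\delta$. In infinite dimension we determine the best possible accuracy up to absolute constants. If all iterates beyond a prescribed index must be accurate, it is $\kappa\delta+(M^2\delta/\alpha^2)^{1/3}$, and the subgradient method attains it. If boundedly many iterates may be inaccurate, at unspecified times, it is $\kappa\delta+\kappa^{1/4}(M\delta/\alpha)^{1/2}$, and a new method attains it. Both lower bounds use continuously differentiable functions and allow unlimited memory.

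*Key words and phrases:* Computational error, Hilbert space, Lower bound, Strongly convex function, Tracking.

## 1. INTRODUCTION

Zaslavski [12] studied the subgradient method for a variational inequality when every iterate is computed with an error of norm at most $\delta$. He proved that all iterates beyond an explicit index lie within $\epsilon$ of the solution. His conditions (1.4) and (1.7) allow $\epsilon$ to be of order $\delta^{1/4}$, and he names gradient operators as a case that the theorem covers.

We determine how far this accuracy can be improved for gradient operators without constraints, when the subgradient step may be replaced by any function of the operator values seen so far. A guarantee from a prescribed index onward cannot be better than order $\delta^{1/3}$. However, the ball that attracts all sequences can be shrunk to radius of order $\delta^{1/2}$, and no further.

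Let $X$ be a real Hilbert space, with closed balls $B(x,r)$. Fix $\alpha,\delta>0$, $M\ge0$ and $\kappa\ge40$. Denote by $\mathcal F$ the set of single-valued mappings $f:X\to X$ with the following properties. There is a continuous function $F$ such that $F-\frac\alpha2\|\cdot\|^2$ is convex and $f(x)\in\partial F(x)$ for all $x$, and there is a point $u_*$ such that

$$f(u_*)=0,\qquad \|f(x)\|\le M+\kappa\alpha\|x-u_*\|\quad\text{for all }x\in X.\tag{1.1}$$

Every such mapping satisfies the assumptions of [12] with constraint set $X$.

A *method* is a rule that computes a step $h_k\in X$ from $f(x_0),\dots,f(x_k)$. It knows $\alpha,\delta,M,\kappa$, and its internal computations are exact and unrestricted. A *run* is a sequence satisfying

$$\|x_{k+1}-x_k-h_k\|\le\delta\quad\text{for all }k\ge0.\tag{1.2}$$

The subgradient method is $h_k=-\tau_kf(x_k)$. Methods are deterministic unless stated otherwise. For a randomized method, the errors may depend on past random choices but not on future ones.

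**Remark 1.** The method does not see the errors, so it cannot simply subtract them. Equivalently, put $z_k=h_0+\dots+h_{k-1}$ and $w_k=x_k-z_k$. Then an arbitrary algorithm receives, at its own query point $z_k$, a subgradient of the objective $F(\cdot+w_k)$, which is translated by at most $\delta$ per step. Our theorems therefore also give the optimal error for tracking the minimizer of a translating objective.

Set

$$\epsilon_1=\kappa\delta+\kappa^{1/4}\Big(\frac{M\delta}{\alpha}\Big)^{1/2},\qquad \epsilon_2=\kappa\delta+\Big(\frac{M^2\delta}{\alpha^2}\Big)^{1/3},\qquad \Lambda=\kappa+\frac{M}{\alpha\delta}.$$

The letters $c$ and $K$ denote positive absolute constants. Our results are the following.

**Theorem 1.1.** *Let $X$ be infinite-dimensional, and fix any method.*

(i) *There are a continuous $f\in\mathcal F$ and a run with $\|x_0-u_*\|\le\epsilon_1$ such that*
$$\limsup_{k\to\infty}\|x_k-u_*\|\ge c\,\epsilon_1 .$$

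(ii) *For every sufficiently large $N$ there are a continuous $f\in\mathcal F$ and a run with $x_0=u_*$ such that*
$$\|x_N-u_*\|\ge c\,\epsilon_2 .$$

**Theorem 1.2.** *Let $X$ be any Hilbert space. The following guarantees hold for all $f\in\mathcal F$ and all runs with $\|x_0-u_*\|\le M_0$.*

(i) *There is a method for which all but at most $N_0$ iterates satisfy*
$$\|x_k-u_*\|\le K\epsilon_1,$$
*where $N_0$ depends only on $\Lambda$ and $M_0/\delta$. For a randomized variant, the expected number of exceptional iterates is at most $\Lambda^K\ln(2+M_0/\delta)$.*

(ii) *The subgradient method with the constant step size $\tau=\alpha^{-1}\min\{1/(4\kappa),(\alpha\delta/M)^{2/3}\}$ satisfies*
$$\|x_k-u_*\|\le K\epsilon_2\quad\text{for all }k\ge\frac4{\alpha\tau}\ln\Big(1+\frac{M_0}{\epsilon_2}\Big).$$

Division by $M=0$ is read as $+\infty$. The deterministic bound $N_0$ given by the proof is exponential in a power of $\Lambda$. When $\epsilon_1$ is much smaller than $\epsilon_2$, Theorem 1.1(ii) shows that the exceptional iterates cannot be confined to an initial segment fixed in advance. Three remarks after the proofs treat randomized lower bounds, the limiting accuracy of the subgradient method, and a local version of (1.1).

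Theorem 1.2(ii) is a routine estimate, included for comparison. The same cube-root balance appears in the analysis of stochastic gradient methods under drift by Cutler, Drusvyatskiy and Harchaoui [2]. The closest published lower bound known to us is due to Madden, Becker and Dall'Anese [7]. By moving Nesterov's worst-case quadratic [10], they obtain a tracking error of order $\sqrt\kappa\,\delta$ for methods that move in the span of their gradients. Errors in the subgradients, rather than in the iterates, are studied in [5, 8].

Our lower bounds borrow the moving geometric tail from [7], and the resisting oracle and the maximum of coordinates from [9]. The new ingredient is Lemma 2.1, which conceals a tail of length of order $\kappa$ instead of $\sqrt\kappa$. A related loss of acceleration under a quadratic upper bound, without errors, was found in [6].

The method of Theorem 1.2(i) searches for points to which it can reliably return, and uses them to remove accumulated error. Three classical ideas lie behind it: the existence of Lipschitz smooth points of convex functions [4], the dual functional for a difference of convex functions [11], and the martingale argument for dentability [3]. None of these results is needed in the proof.

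Section 2 collects the lemmas. Sections 3 and 4 prove the two theorems.

## 2. AUXILIARY RESULTS

Dividing $f$ and $M$ by $\alpha$, we assume from now on that $\alpha=1$. We use the following standard fact [1]. If $\psi$ is proper, lower semicontinuous and $\mu$-strongly convex on a Hilbert space, then the supremum defining its conjugate $\psi^*(q)$ is attained at a unique point. This point is $\nabla\psi^*(q)$, and $\nabla\psi^*$ is $\mu^{-1}$-Lipschitz.

We begin with the function used in the lower bounds. Let $T\ge2$ be an integer, let $N$ be a nonnegative integer or $\infty$, and put

$$\theta=1-\frac1T,\qquad s=T-\frac{\theta^2}{1-\theta^2}=T-\frac{T\theta^2}{1+\theta}\ge\frac T2 .$$

Let $0\le\gamma_0\le\gamma_1\le\dots\le\gamma$. Let $e_0,e_1,\dots$ be orthonormal, and let $\Pi$ be the projection onto their closed span. We say that $x$ is *of stage $k$* if

$$\langle x,e_j\rangle=\gamma_k\theta^{j-k}\quad\text{for all }j\ge k .$$

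Let $\Gamma$ consist of the nonnegative sequences $(c_j)\in\ell^2$ such that $c_j=0$ for $j>N$ and

$$\sum_{j\le k}\theta^{k-j}c_j\le\gamma_k\quad\text{for all }k\ge0.\tag{2.1}$$

Define $a_j=Te_j-\sum_{i\ge1}\theta^ie_{j+i}$ and

$$\Phi(x)=\max_{(c_j)\in\Gamma}\ \sum_{j\ge0}\Big[c_j\big(\langle a_j,x\rangle-s\theta\gamma_j\big)-\tfrac14c_j^2\Big].\tag{2.2}$$

**Lemma 2.1.** *The function $\Phi$ is convex and continuously differentiable, and it has the following properties.*

(a) *$\|\nabla\Phi(x)\|\le16T\|\Pi x\|$ for all $x$.*

(b) *If $N<\infty$ and $\gamma_j=0$ for $j\le N-T$, then $\|\nabla\Phi(x)\|\le6T\gamma$ for all $x$.*

(c) *If $x$ is of stage $k\le N$, then $\langle x+\nabla\Phi(x),e_j\rangle=0$ for all $j>k$.*

*Proof.* Young's convolution inequality gives $\sum_j\langle a_j,x\rangle^2\le4T^2\|\Pi x\|^2$. Hence $\Phi$ is the conjugate of a proper, lower semicontinuous, strongly convex function on $\ell^2$, composed with a bounded linear map. Its gradient is Lipschitz and equals $\sum_jc_ja_j$, where $(c_j)$ is the maximizer in (2.2).

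(a) By (2.1), $c_j\le\gamma_j$. Since $s\theta\ge T/4$, the $j$th term in (2.2) is at most
$$c_j\langle a_j,x\rangle-\tfrac T4c_j^2\le\langle a_j,x\rangle^2/T.$$
Thus $0\le\Phi(x)\le4T\|\Pi x\|^2$. If $\Pi x=0$, then $x$ is a minimizer of $\Phi$. Otherwise, for $\|y\|=\|\Pi x\|$, convexity gives $\langle\nabla\Phi(x),y\rangle\le\Phi(x+y)\le16T\|\Pi x\|^2$.

(b) Only indices with $N-T<j\le N$ contribute, and for these $\theta^{N-j}\ge1/3$. Hence (2.1) gives $\sum_jc_j\le3\gamma$. Also $\|a_j\|\le2T$.

(c) For $j\ge k$ we have $\langle a_j,x\rangle=s\gamma_k\theta^{j-k}$. If $j>k$, this is at most $s\theta\gamma_j$, so the maximizer has $c_j=0$. The constraints (2.1) with index greater than $k$ then follow from the one with index $k$.

The $k$th term of (2.2) is $(s/T)\gamma_kc_k-c_k^2/4$, which is strictly increasing for $c_k\in[0,\gamma_k]$. Therefore the $k$th constraint is an equality. For $j>k$ it follows that
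$$\langle\nabla\Phi(x),e_j\rangle=-\sum_{i\le k}c_i\theta^{j-i}=-\gamma_k\theta^{j-k}.\qquad∎$$

The remaining lemmas serve the upper bounds. Fix $f\in\mathcal F$. Methods see only values of $f$, so in their analysis we may assume that $u_*=0$ and $F(0)=0$.

The mapping $p=\nabla F^*$ is nonexpansive, and $p(f(x))=x$, $p(0)=0$, $F^*(0)=0$. Put
$$D(g,q)=F^*(g)-F^*(q)-\langle p(q),g-q\rangle .$$
Then $0\le D(g,q)\le\frac12\|g-q\|^2$. For $g=f(x)$, Fenchel's equality and strong convexity give

$$\begin{aligned}\langle g-q,x-p(q)\rangle&=D(g,q)+F(x)-F(p(q))-\langle q,x-p(q)\rangle\\&\ge D(g,q)+\tfrac12\|x-p(q)\|^2.\end{aligned}\tag{2.3}$$

Integrating (1.1) yields $F(x)\le M\|x\|+\frac\kappa2\|x\|^2$. Hence $F^*(q)\ge(\|q\|-M)_+^2/(2\kappa)$, and so

$$\|q\|^2\le2M^2+4\kappa F^*(q)\quad\text{for all }q\in X.\tag{2.4}$$

**Lemma 2.2.** *Let $0<\tau\le1$, $g=f(x)$, $h=-\tau(g-q)$ and $\|x'-x-h\|\le\delta$. Then*

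$$\|x'-p(q)\|^2\le(1-\tfrac\tau2)\|x-p(q)\|^2-2\tau D(g,q)+2\|h\|^2+3\delta^2/\tau.\tag{2.5}$$

*If $q=0$ and $\tau\le1/(4\kappa)$, then*

$$\|x'\|^2\le(1-\tfrac\tau2)\|x\|^2+\tfrac\tau2\big(8\tau M^2+6\delta^2/\tau^2\big).\tag{2.6}$$

*Proof.* By (2.3),
$$\|x+h-p(q)\|^2\le(1-\tau)\|x-p(q)\|^2-2\tau D(g,q)+\|h\|^2 .$$
The inequality $(a+\delta)^2\le(1+\tau/2)a^2+(1+2/\tau)\delta^2$ now gives (2.5). For (2.6), use $D(g,0)=F^*(g)$ and (2.4). ∎

In the rest of this section $n\ge192\kappa$ is an integer, and

$$\tau=2/n,\qquad\rho=n\delta,\qquad\Psi_n(q)=12\tau\|q\|^2-F^*(q).$$

By (2.4),

$$\Psi_n(0)=0,\qquad\Psi_n(q)\le\frac{4M^2-\|q\|^2}{8\kappa}.\tag{2.7}$$

An *$n$-improvement of $q$* is a probability distribution $\nu$ on at most $2n$ points of $B(0,2M)$ such that
$$\int\Psi_n\,d\nu\ge\Psi_n(q)+\delta^2 .$$
By (2.7), replacing a point outside $B(0,2M)$ by $0$ increases $\Psi_n$. We always make this replacement, so membership in the ball need not be checked. A method cannot evaluate $\Psi_n$, but the next lemmas show that it can produce improvements.

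We use two short routines. Within each, the iterates are numbered from $0$, and $g_k=f(x_k)$, $H_k=h_0+\dots+h_{k-1}$. We write $H$ for the sum of all its steps and $S$ for the sum of their squared norms. Both are known to the method.

- A *$(q,n)$-block* consists of $n$ steps $h_k=-\tau(g_k-q)$.
- A *$(q,\sigma,n)$-burst* makes steps $h_k=-\sigma(g_k-q)$ and stops at the first $t\ge1$ with $t=n$ or $\|H_t\|\ge16\rho$.

For a block, put $d_k=\|x_k-p(q)\|$. Iterating and summing (2.5) gives

$$d_k^2\le(1-\tfrac1n)^kd_0^2+2S+\tfrac32\rho^2\quad(0\le k\le n),\tag{2.8}$$

$$2\tau\sum_{k<n}D(g_k,q)\le d_0^2+2S+\tfrac32\rho^2.\tag{2.9}$$

Note that $(1-1/n)^n<3/8$.

**Lemma 2.3.** *Consider a $(q,n)$-block, and let $b\ge\max\{d_0^2,6\rho^2\}$.*

(a) *If $S\le b/16$, then $d_n^2\le3b/4$, and $d_k^2\le3b/2$ for all $k\le n$.*

(b) *If $S>b/16$, then the observed values determine an $n$-improvement of $q$.*

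*Proof.* Part (a) follows from (2.8).

In case (b), inequality (2.9) gives $\tau\sum_kD(g_k,q)\le11S$. Give weight $\tau$ to each point $g_k$ and weight $1$ to each point $q+h_k$. The total weight is $n+2$. Since $\tau(g_k-q)+h_k=0$, the first-order terms cancel in the following sum:

$$\begin{aligned}&\tau\big[\Psi_n(g_k)-\Psi_n(q)\big]+\big[\Psi_n(q+h_k)-\Psi_n(q)\big]\\&\qquad=12(1+\tau)\|h_k\|^2-\tau D(g_k,q)-D(q+h_k,q)\\&\qquad\ge\tfrac{23}2\|h_k\|^2-\tau D(g_k,q).\end{aligned}$$

Summing over $k$ gives at least $S/2\ge3\rho^2/16\ge(n+2)\delta^2$. The normalized weights are the required distribution. ∎

**Lemma 2.4.** *If a $(q,\sigma,n)$-burst has length $t$ and $\|x_0-y\|\le3\rho$, then*
$$\sum_{k<t}\langle h_k,x_k-y\rangle\ge\tfrac14\|H\|^2-\tfrac12S-32t\delta\rho .$$

*Proof.* Let $\xi_j=x_{j+1}-x_j-h_j$. The left side equals
$$\langle H,x_0-y\rangle+\tfrac12\|H\|^2-\tfrac12S+\sum_{j<t-1}\langle H-H_{j+1},\xi_j\rangle .$$
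We have $t\delta\le\rho$, and $\|H_{j+1}\|<16\rho$ in the last sum. So this expression is at least
$$\tfrac12\|H\|^2-\tfrac12S-4\rho\|H\|-16t\delta\rho .$$
If $\|H\|\ge16\rho$, then $4\rho\|H\|\le\frac14\|H\|^2$. Otherwise $t=n$, and $4\rho\|H\|\le\frac14\|H\|^2+16\rho^2$ with $\rho^2=t\delta\rho$. ∎

**Lemma 2.5.** *Let $\rho^2\ge96M\delta$ and $\|q\|\le2M$. Consider a $(q,\tau,n)$-burst with $\|x_0\|\le\rho$.*

(a) *If $\|H\|^2+S<256\rho^2$, then $\|p(q)\|\le108\rho$.*

(b) *Otherwise, the uniform distribution on $g_0,\dots,g_{t-1}$ gives an $n$-improvement of $q$.*

*Proof.* (a) Here $t=n$, so the burst is a block. By (2.8), $d_n\le\frac58d_0+23\rho$. Also $d_0\le d_n+\|H\|+n\delta\le d_n+17\rho$. Hence $d_0\le107\rho$.

(b) Put $y=24\tau q$. Then $\|y\|\le96M\delta/\rho\le\rho$. By convexity, $F^*(g_k)-F^*(q)\le\langle x_k,g_k-q\rangle$, and therefore
$$\tau\big[\Psi_n(g_k)-\Psi_n(q)\big]\ge12\|h_k\|^2+\langle h_k,x_k-y\rangle .$$
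By Lemma 2.4, the sum over $k<t$ is at least $\frac14(\|H\|^2+S)-32\rho^2\ge32\rho^2$. Since $\tau t\le2$, the mean gain in $\Psi_n$ is at least $16\rho^2\ge\delta^2$. ∎

An *$n$-search* maintains a candidate $q\in B(0,2M)$, initially $0$. The candidate is *rejected* when an $n$-improvement $\nu$ of it is found. In a deterministic search, the points of $\nu$ are appended to a queue, and the next candidate is taken from the front. In a randomized search, the next candidate is drawn from $\nu$.

**Lemma 2.6.** *Put $\beta=M^2/(2\kappa\delta^2)$. A deterministic $n$-search has at most $(2n)^{\beta+1}$ rejections. In a randomized $n$-search the expected number of rejections is at most $\beta$.*

*Proof.* By (2.7), $\Psi_n\le\beta\delta^2$. The deterministic search traverses a tree in breadth-first order, and each vertex has at most $2n$ children. Every rejected vertex has a child at which $\Psi_n$ is larger by at least $\delta^2$. Hence the vertices of depth at most $\lfloor\beta\rfloor$ cannot all be rejected, and no deeper vertex becomes the candidate.

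In the randomized search, each rejection increases $\Psi_n$ by at least $\delta^2$ in conditional expectation. If $Z$ is the number of rejections, it follows that $\delta^2\,\mathbb E\min\{Z,j\}\le\beta\delta^2$ for every $j$. ∎

## 3. PROOF OF THEOREM 1.1

Put $\gamma=\delta\sqrt T/2$. In each part we choose $T$, a sequence $(\gamma_k)$ with $\gamma_{k+1}-\gamma_k\le\gamma/T$, and a function $F$. The function is expressed through orthonormal vectors $\bar e,e_0,e_1,\dots$, which are selected afterwards in response to the method.

*The function for part (ii).* Let
$$T=\max\big\{\lfloor\kappa/20\rfloor,\ \lfloor(M/(3\delta))^{2/3}\rfloor\big\},\qquad N\ge T.$$
Let $\gamma_k=\gamma\min\{1,(k-N+T)_+/T\}$ and $F=\frac12\|\cdot\|^2+\Phi$. Then $\nabla F\in\mathcal F$ with $u_*=0$. This follows from Lemma 2.1(a) if $T$ equals the first entry of the maximum, and from Lemma 2.1(b) if it equals the second. Moreover, $T\delta\ge c\epsilon_2$.

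*The functions for part (i).* Let
$$T=\lfloor\kappa/20\rfloor,\qquad N=\infty,\qquad\gamma_k=\gamma\ \text{ for all }k,\qquad\lambda=\tfrac14\sqrt{M\gamma}.$$
Then $\max\{T\delta/3,\lambda\}\ge c\epsilon_1$. If $M<3\gamma$, then $\lambda\le T\delta/3$, and we again take $F=\frac12\|\cdot\|^2+\Phi$, with $u_*=0$.

Suppose that $M\ge3\gamma$, so that $\lambda\le M/6$. Define
$$m(x)=\max\Big\{\sum_j\Big[c_j\langle x,e_j\rangle-\frac{\gamma}{2T}c_j^2\Big]:\ c_j\ge0,\ \sum_jc_j\le1\Big\}.$$
This function is convex and continuously differentiable, $\|\nabla m\|\le1$, and $m(x)=0$ when $\Pi x=0$.

At a point of stage $k$ we have $m(x)\ge3\gamma/4$. Also $\langle x,e_k-e_j\rangle\ge\gamma/T$ for $j>k$, so moving a little weight from such an index $j$ to $k$ increases the objective. Hence $\langle\nabla m(x),e_j\rangle=0$ for $j>k$.

Let $\phi$ be a convex continuously differentiable function on $\mathbb R$ with $\phi(z)=z_+$ for $|z|\ge\lambda^2$. Writing $\zeta=\langle x,\bar e\rangle$, put

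$$A(x)=\tfrac M2m(x)+\zeta^2,\qquad \ell_\pm(x)=3\lambda^2\mp\lambda\zeta,\qquad G_\pm=\ell_\pm+\phi(A-\ell_\pm),\tag{3.1}$$

$$F_\pm=\tfrac12\|\cdot\|^2+\Phi+G_\pm .$$

Since $0\le\phi'\le1$, the function $G_\pm$ is convex, and its gradient is a convex combination of $\nabla A$ and $\nabla\ell_\pm$. At $u_\pm=\pm\lambda\bar e$ we have $A-\ell_\pm=-\lambda^2$, so $\nabla F_\pm(u_\pm)=0$. Furthermore,

$$\begin{aligned}\|\nabla F_\pm(x)\|&\le\|x\|+16T\|\Pi x\|+\tfrac M2+2|\zeta|\\&\le\tfrac M2+3\lambda+(16T+3)\|x-u_\pm\|.\end{aligned}$$

Thus $\nabla F_\pm\in\mathcal F$. At a point of any stage,
$$A-\ell_\pm\ge3\lambda^2+\zeta^2\pm\lambda\zeta\ge\lambda^2 .$$
So $\nabla G_\pm=\nabla A$ there, whichever sign is chosen.

By Lemma 2.1(c), all the functions just defined have the following property.

(P) If $x$ is of stage $k\le N$, then $\nabla F(x)$ is orthogonal to every $e_j$ with $j>k$. For $F_\pm$, this gradient does not depend on the sign.

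*The run.* Fix orthonormal $\bar e,e_0$ and put $v_0=0$. We construct iterates of the form
$$x_k=v_k+\gamma_k\sum_{j\ge k}\theta^{j-k}e_j,\qquad v_k\perp e_j\ \text{ for }j\ge k .$$

Suppose that $v_k$ and $e_0,\dots,e_k$ have been chosen. By (P), the vector $\nabla F(x_k)-v_k$ is a linear combination of $\bar e,e_0,\dots,e_k$. Its coefficients depend only on $k$, on $\langle v_k,\bar e\rangle$ and on $\langle v_k,e_j\rangle$ for $j<k$. Thus $\nabla F(x_k)$ is determined before the vectors $e_j$ with $j>k$ are chosen, and so is the step $h_k$. Put

$$v_{k+1}=v_k+\gamma_ke_k+h_k,\tag{3.2}$$

and choose a unit vector $e_{k+1}$ orthogonal to $\bar e,e_0,\dots,e_k,h_0,\dots,h_k$.

In part (ii) we stop at $x_N$, choose the remaining $e_j$ orthogonal to all vectors selected so far, and continue the run without errors.

The error at step $k$ of the construction is
$$x_{k+1}-x_k-h_k=(\gamma_{k+1}-\theta\gamma_k)\sum_{i\ge0}\theta^ie_{k+1+i}.$$
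Since $T/2\le(1-\theta^2)^{-1}\le T$, its norm is at most $(2\gamma/T)\sqrt T=\delta$. So (1.2) holds. As $\Pi u_*=0$, we also have

$$\|x_k-u_*\|\ge\gamma_k\sqrt{T/2}\quad\text{for }k\le N.\tag{3.3}$$

In part (ii), $x_0=0=u_*$, and (3.3) gives $\|x_N-u_*\|\ge T\delta/3$.

In part (i), $\|x_0-u_*\|\le T\delta/2+\lambda\le\epsilon_1$, and (3.3) gives $\|x_k-u_*\|\ge T\delta/3$ for all $k$. This suffices if $M<3\gamma$. If $M\ge3\gamma$, the same sequence is a run for both $F_+$ and $F_-$. Their minimizers are $2\lambda$ apart, so $\limsup_k\|x_k-u_\pm\|\ge\lambda$ for one of the signs. ∎

**Remark 2.** If $X$ is separable, both lower bounds also hold, with probability at least $1/3$, for measurable randomized methods. Carry out the construction with $\delta/2$. At step $k$, choose a nonrandom finite-dimensional subspace $X_k\supset X_{k-1}$ containing $\bar e$ and $e_k$, such that $h_k$ is within $\delta/2$ of $X_k$ with probability at least $1-2^{-k-3}$. In (3.2), replace $h_k$ by its projection onto $X_k$, and take $e_{k+1}\perp X_k$.

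With probability at least $3/4$, every replacement fits in the remaining error allowance. If one does not, the actual run continues without errors from then on. The choice of sign at most halves the probability.

**Remark 3.** Let $M>0$. The subgradient method with a constant step size $0<\tau\le1/2$ cannot beat order $\delta^{1/3}$ even asymptotically, already in the plane. For $F=\frac12\|\cdot\|^2$, a constant error holds it at distance $\delta/\tau$ from the solution.

Next put $\gamma=\tau M/(4-2\tau)$ and $\lambda=\frac14\sqrt{M\gamma}$, and use $m(x)=\max_{|a|\le1}\{a\langle x,e_0\rangle-\gamma a^2/4\}$ in (3.1). The estimates above show that $F=\frac12\|\cdot\|^2+G_+$ has its gradient in $\mathcal F$. The exact method cycles between $\pm\gamma e_0$, at distance at least $\lambda\ge M\sqrt\tau/8$ from the solution. The larger of these two distances is at least $\frac14(M^2\delta)^{1/3}$.

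## 4. PROOF OF THEOREM 1.2

Iterating (2.6) gives
$$\|x_k\|^2\le e^{-k\tau/2}M_0^2+8\tau M^2+6\delta^2/\tau^2,$$
which proves part (ii).

For part (i), set

$$n_1=\lceil192\kappa\rceil,\qquad\rho_1=n_1\delta,\qquad E=1000\rho_1^2+132M\delta\sqrt{n_1},$$

$$n_2=\lceil2\sqrt E/\delta\rceil,\qquad\rho_2=n_2\delta,$$

$$\sigma=\min\Big\{\frac1{n_1},\frac{\delta\sqrt{n_1}}M\Big\},\qquad J=\Big\lceil\frac4\sigma\ln\Big(1+\frac{4M^2}E\Big)\Big\rceil .$$

Then $n_2\ge n_1$, $\rho_2^2\ge96M\delta$ and $\rho_2\le K\epsilon_1$.

*Homing.* To *home on $q$ with parameter $n$* from the current iterate $x$, put $\rho=n\delta$ and
$$b=\max\{\|f(x)-q\|^2,6\rho^2\},$$
and run $(q,n)$-blocks. A block with $S>b/16$ rejects $q$. After any other block, replace $b$ by $\max\{3b/4,6\rho^2\}$. The homing has *arrived* when $b=6\rho^2$.

Initially $\|x-p(q)\|^2\le b$, because $p$ is nonexpansive. By Lemma 2.3(a), this inequality persists from block to block. Hence every rejection comes with an $n$-improvement, by Lemma 2.3(b). On arrival, $\|x-p(q)\|\le\sqrt6\,\rho$. If the homing is continued after arrival, every block that does not reject $q$ lies in $B(p(q),3\rho)$.

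*The method.* It maintains an $n_1$-search with candidate $q_1$ and an $n_2$-search with candidate $q_2$. The point $p(q_1)$ serves as an origin from which positions are measured. The point $p(q_2)$ serves as a resting place near the solution. One *cycle* has three phases.

1. Put $z=0$. Repeat the following round $J$ times: home on $q_1$ with parameter $n_1$ until arrival, take the single step $z$, run a $(0,\sigma,n_1)$-burst, and replace $z$ by $z+H/2$, where $H$ belongs to that burst. Finally, home on $q_1$ once more until arrival and take the step $z$.
2. Run a $(q_2,2/n_2,n_2)$-burst. Reject $q_2$ if $\|H\|^2+S\ge256\rho_2^2$.
3. Home on $q_2$ with parameter $n_2$, and continue the homing indefinitely.

Any rejection ends the cycle. The rejected candidate is replaced by the next one in its search, and a new cycle begins.

*Phase 1.* The candidate $q_1$ is fixed during a cycle. Put $y=p(q_1)+z$, so that initially $\|y\|\le\|q_1\|\le2M$. Each burst starts within $\sqrt6\,\rho_1+\delta\le3\rho_1$ of $y$. If it has length $t$, Lemma 2.4 gives

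$$\begin{aligned}\|y+H/2\|^2&=\|y\|^2+\sum_{k<t}\langle h_k,x_k\rangle-\sum_{k<t}\langle h_k,x_k-y\rangle+\tfrac14\|H\|^2\\&\le\|y\|^2+\sum_{k<t}\Big[-\sigma\langle g_k,x_k\rangle+\tfrac{\sigma^2}2\|g_k\|^2\Big]+32t\delta\rho_1 .\end{aligned}$$

By (2.3), (2.4) and $\sigma\le1/(2\kappa)$, each bracket is at most $-\frac\sigma2\|x_k\|^2+\sigma^2M^2$.

For $k<t$ we have $\|x_k-y\|\le3\rho_1+16\rho_1+\rho_1$, and so $\|x_k\|^2\ge\frac12\|y\|^2-400\rho_1^2$. The choice of $\sigma$ gives
$$800\rho_1^2+4\sigma M^2+128\delta\rho_1/\sigma\le E .$$
Combining these estimates, we obtain

$$\|y+H/2\|^2-E\le\Big(1-\frac{\sigma t}4\Big)\big(\|y\|^2-E\big).\tag{4.1}$$

Here $\sigma\le\sigma t\le1$. Thus $\|y\|^2\le\max\{4M^2,E\}$ throughout the phase, and $\|y\|^2\le2E$ after $J$ rounds. If Phase 1 is completed, it therefore ends at an iterate of norm at most $\sqrt{2E}+3\rho_1\le\rho_2$.

*Phases 2 and 3.* The last estimate shows that Lemma 2.5 applies in Phase 2. A rejection there comes with an $n_2$-improvement. If there is no rejection, then $\|p(q_2)\|\le108\rho_2$.

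Call a block of Phase 3 *settled* if it comes after arrival and does not reject $q_2$. Every iterate of a settled block satisfies

$$\|x_k\|\le111\rho_2\le K\epsilon_1.\tag{4.2}$$

It remains to count the iterates outside settled blocks.

*A bound on all iterates.* A step $z$ in Phase 1 lands in $B(0,2M+\rho_2)$. Every other step has the form $-\eta(f(x)-q)$, where
$$\|q\|\le2M,\qquad\eta\in\{2/n_1,\,2/n_2,\,\sigma\}.$$
These step sizes satisfy $\eta\le1/(4\kappa)$ and $\delta/\eta\le M+\rho_2$. Regard such a step as a subgradient step with error at most $\delta+2\eta M$. Then (2.6) gives $\|x'\|\le\max\{\|x\|,8(M+\rho_2)\}$. Hence all iterates lie in $B(0,R)$, where

$$R=M_0+8(M+\rho_2).\tag{4.3}$$

*The count.* By (1.1) and (4.3), every homing starts with $\|f(x)-q\|\le3M+\kappa R$. It therefore arrives or rejects within $K\ln\big(\Lambda(2+M_0/\delta)\big)$ blocks. Also $n_1,n_2\le K\Lambda$ and $J\le K\Lambda\ln\Lambda$. Consequently, each cycle has at most $\Lambda^K\ln(2+M_0/\delta)$ iterates outside settled blocks.

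The number of cycles exceeds the total number of rejections by one. By Lemma 2.6, it is at most $1+2(2n_2)^{\Lambda^2+1}$ when the searches are deterministic. When they are randomized, its expectation is at most $1+\Lambda^2$. Together with (4.2), this proves part (i). ∎

**Remark 4.** Theorem 1.2(i) needs only a local growth bound. Suppose that (1.1) holds on the ball $B(0,R)$ of (4.3), with $\kappa-1$ in place of $\kappa$. The function
$$\widetilde F(x)=\tfrac12\|x\|^2+\sup_{\|y\|\le R}\big\{F(y)-\tfrac12\|y\|^2+\langle f(y)-y,x-y\rangle\big\}$$
has a subgradient selection that agrees with $f$ on this ball. Since $\|f(y)-y\|\le\|f(y)\|$, that selection belongs to $\mathcal F$. Its runs never leave the ball, so they coincide with the runs for $f$.

In particular, let $f$ be a subgradient mapping of a strongly convex function, with $f(u_*)=0$, that is merely bounded on bounded sets, as in [12], with known bounds. Let $M$ bound $\|f\|$ on $B(u_*,1)$, and let $\kappa-1\ge39$ bound it on $B(u_*,M_0+8M+8)$. For $\delta$ so small that $\rho_2\le1$, all but boundedly many iterates are then within $O(\delta^{1/2})$ of $u_*$.
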